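\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ds}[1]{\langle #1\rangle}

\title[A digit-sum rule for Euler partition matrices]{A digit-sum rule for extremal products of Euler partition matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler partition function counts the expansions of an integer in base $q$ with digits $0,\ldots,r-1$. Its upper and lower growth exponents are determined by the joint and the lower spectral radius of a family of $q$ matrices with entries $0$ and $1$. We prove that, in every base and for all but finitely many $r$, both radii are attained by products of degree at most two, and that these products can be read off from the sum of the base-$q$ digits of $r$. Whenever the rule selects a single matrix, it holds with no restriction on the size of $r$. This determines both exponents for all odd $q$ and odd $r\ge q$, and one of them for all even $q$ and all $r\ge q$.

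The main tool is an exact comparison principle for the row sums of products. We also find, for fixed $q$ and large $r$, the order of the gap between the two radii, which decays faster than any power of $r$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

Let $\cF$ be a finite family of matrices and $\Sigma_n(\cF)$ the set of its products of degree $n$. The fastest and the slowest growth of these products are measured by the joint spectral radius (JSR) and the lower spectral radius (LSR),
\[
\hat\rho(\cF)=\lim_{n\to\infty}\max_{\Pi\in\Sigma_n(\cF)}\|\Pi\|^{1/n},\qquad
\check\rho(\cF)=\lim_{n\to\infty}\min_{\Pi\in\Sigma_n(\cF)}\|\Pi\|^{1/n}.
\]
A product $\Pi\in\Sigma_n(\cF)$ is a \emph{spectrum maximizing product} (s.m.p.) if $\rho(\Pi)^{1/n}=\hat\rho(\cF)$, and a \emph{spectrum lowest product} (s.l.p.) if $\rho(\Pi)^{1/n}=\check\rho(\cF)$.

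A classical application comes from number theory. Given integers $r\ge q\ge2$, the \emph{Euler partition function} $b(k)$ is the number of expansions $k=\sum_jd_jq^j$ with $d_j\in\{0,\ldots,r-1\}$. Put $D=\lfloor(r-2)/(q-1)\rfloor$ and define $\cF=\{A_0,\ldots,A_{q-1}\}$ by
\begin{equation}\label{eq:matrices}
(A_e)_{ij}=\begin{cases}1&\text{if }0\le e+qj-i\le r-1,\\0&\text{otherwise,}\end{cases}\qquad 0\le i,j\le D.
\end{equation}
Protasov \cite{P00} showed that
\begin{equation}\label{eq:exponents}
\limsup_{k\to\infty}\frac{\log b(k)}{\log k}=\log_q\hat\rho(\cF),\qquad
\liminf_{k\to\infty}\frac{\log b(k)}{\log k}=\log_q\check\rho(\cF).
\end{equation}
If $q$ divides $r$, all row sums equal $r/q$, so both radii equal $r/q$ and every product is extremal. \emph{Throughout the article we assume that $r>q$ and $q\nmid r$.}

The binary problem goes back to Reznick \cite{Rez}. Protasov \cite{P00} computed the exponents for some special pairs $(q,r)$, among them $q=2$ and $r\le13$. He conjectured that, for $q=2$ and every odd $r$, one of $A_0$ and $A_0A_1$ is an s.m.p.\ and the other is an s.l.p. With the polytope algorithm, Guglielmi and Protasov \cite{GP} confirmed this for $r\le41$. They also settled the ternary example $(q,r)=(3,14)$ of \cite{PJB}. Guglielmi and Maiale \cite{GM} applied their Gripenberg-like algorithm to binary families with $r$ as large as $1501$, and their tables were the starting point of the present work. For the maximal order when $r=q+1$, see \cite{CS}. Other digit sets, and the growth along typical integers, are treated in \cite{FLT,P17}, and \cite{Coo} is a recent study of general bases. We know of no earlier rule for the extremal products that applies to a general pair $(q,r)$.

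\subsection{Main results of the article}

Let $S$ be the sum of the base-$q$ digits of $r$. Define $h^+,h^-\in[0,q-1)$ by
\[
h^+\equiv\frac{S-1}2,\qquad h^-\equiv\frac{S+q-2}2\pmod{q-1}.
\]
These are integers or half-integers, and our candidates are
\[
\Pi^\pm=A_{\lfloor h^\pm\rfloor}A_{\lceil h^\pm\rceil}.
\]
Write $\rho^+=\hat\rho(\cF)$ and $\rho^-=\check\rho(\cF)$. Let $r_l\in\{1,\ldots,q^l-1\}$ be the residue of $r$ modulo $q^l$. For a finite set $P$ of positive integers, put
\begin{equation}\label{eq:Lambda}
\Lambda(P)=\frac{S-1}{q-1}+\sum_{l\in P}\Big(1-\frac{2r_l}{q^l}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is a number $r_0(q)$ such that, for either choice of sign, the equality
\begin{equation}\label{eq:rule}
\rho^\pm=\rho(\Pi^\pm)^{1/2}
\end{equation}
holds in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $h^\pm$ is an integer;
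\item $\Lambda(P)<q/(q+1)$ for some $P$ whose cardinality is odd for the sign $+$ and even for the sign $-$;
\item $r\ge r_0(q)$.
\end{enumerate}
\end{theorem}

If $q$ and $r$ are odd, then $S$ is odd and (a) determines both radii. If $q$ is even, (a) determines the JSR when $S$ is odd and the LSR when $S$ is even. By (c), only finitely many $r$ remain in each base, although our proof gives no explicit value of $r_0(q)$. For $q=2$, we obtain one half of Protasov's conjecture for all odd $r$ and the whole of it for large $r$.

The second result measures the distance between the radii. Put
\begin{equation}\label{eq:kappa}
\kappa=\prod_{l\ge1}\frac{|\sin(\pi r/q^l)|}{r\sin(\pi/q^l)}.
\end{equation}

\begin{theorem}\label{thm:gap}
For every $q\ge2$ there is $C>0$ such that, for all sufficiently large $r$ not divisible by $q$,
\[
C^{-1}\kappa\le\log\frac{\hat\rho(\cF)}{\check\rho(\cF)}\le C\kappa
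\qquad\text{and}\qquad
C^{-1}\log^2r\le\log\frac1\kappa\le C\log^2r .
\]
\end{theorem}

Cases (a) and (b) follow from a comparison principle (Theorem~\ref{thm:comparison}), which applies the single-crossing argument of total positivity \cite{Kar} once for each digit position. For case (c) we pass to an optimization problem for a H\"older potential on the circle. Related Gibbs properties of the partition function appear in \cite{FLT}. We then use two known ideas: Gelfond's pairing of consecutive terms of an orbit \cite{Gel}, and the stability of optimal periodic orbits under small perturbations \cite{Bou,YH}.

\subsection{Outline of the article}

Section~\ref{sec:prelim} expresses both radii through a counting function. Section~\ref{sec:comparison} proves the comparison principle and cases (a) and (b). In Section~\ref{sec:potential} we construct the potential, and in Section~\ref{sec:limits} we describe its limits as $r\to\infty$. Section~\ref{sec:proof} completes the proofs, and Section~\ref{sec:examples} contains examples.

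\section{Partition matrices and residue counts}\label{sec:prelim}

We write $\T=\R/\Z$ and $\e(x)=\exp(2\pi ix)$. The distance from $x$ to the nearest integer is denoted by $\ds{x}$, and $m=\lfloor r/q\rfloor$.

\subsection{Row sums of products}

For $N\in\Z$, let $c_n(N)$ be the number of strings $(d_0,\ldots,d_{n-1})$ of digits in $\{0,\ldots,r-1\}$ with $\sum_jd_jq^j\equiv N\pmod{q^n}$. Then $c_0=1$ and
\begin{equation}\label{eq:recursion}
c_{n+1}(N)=\sum_{k\in J(N)}c_n(k),\qquad J(N)=\{k\in\Z:0\le N-qk\le r-1\}.
\end{equation}
The \emph{window} $J(N)$ consists of $m$ or $m+1$ consecutive integers. Since $q\nmid r$, the windows $J(N)$ and $J(N+1)$ either coincide or differ by a single endpoint.

\begin{lemma}[Row sums]\label{lem:rows}
For all $n$ and $N$,
\begin{equation}\label{eq:harnack}
c_n(N\pm1)\le(n+1)\,c_n(N).
\end{equation}
If $N\equiv\sum_{j<n}e_jq^j\pmod{q^n}$ with $0\le e_j<q$, then
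\[
c_n(N)\le\|A_{e_0}\cdots A_{e_{n-1}}\|_\infty\le(n+1)^Dc_n(N).
\]
Consequently, $\rho^+=\lim_n(\max c_n)^{1/n}$ and $\rho^-=\lim_n(\min c_n)^{1/n}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:harnack} follows by induction. The extra term in the larger of two adjacent windows is at most $n+1$ times its neighbour, which lies in the smaller window.

If $0\le i\le D$, every integer $j$ with $0\le e+qj-i\le r-1$ lies in $[0,D]$. Thus $J(qk+e-i)=\{k-j:(A_e)_{ij}=1\}$. By \eqref{eq:recursion}, the $i$-th row sum of $A_{e_0}\cdots A_{e_{n-1}}$ is $c_n(N-i)$, and the remaining claims follow.
\end{proof}

The same computation recovers \eqref{eq:exponents}. Indeed, $b(N)=\sum_{k\in J(N)}b(k)$, where $b$ vanishes on negative integers. If $n$ is chosen with $D+1\le N/q^n<q(D+1)$, then $b(N)/c_n(N)$ lies between $1$ and a constant.

\subsection{Centres}

Define $z_0=0$ and
\begin{equation}\label{eq:centres}
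z_l=qz_{l-1}+\frac{r_l-1}2,\qquad t_l(N)=\Big\langle\frac{N-z_l}{q^l}\Big\rangle\qquad(l\ge1).
\end{equation}
By induction, $2z_l$ is an integer congruent to $(r-1)(q^l-1)/(q-1)$ modulo $q^l$. Hence $2z_l\equiv2z_j\pmod{q^j}$ for $j\le l$. The equality $t_l(N)=t_l(N')$ means that $N'\equiv N$ or $N'\equiv2z_l-N$ modulo $q^l$, and therefore
\begin{equation}\label{eq:nested}
t_1(N),\ldots,t_{l-1}(N)\ \text{ are functions of }t_l(N).
\end{equation}

The digit sum enters through the identity $\sum_{l\ge1}r_l/q^l=S/(q-1)$. Set
\[
\zeta^+=\sum_{l\ge1}\frac{r_l-1}{2q^l}=\frac{S-1}{2(q-1)},\qquad\zeta^-=\zeta^++\frac12,\qquad t_*=\frac1{2(q+1)}.
\]
Then $\zeta^\pm\equiv h^\pm/(q-1)\pmod1$, and
\begin{equation}\label{eq:zl}
z_l=q^l\zeta^+-\frac{r-1}{2(q-1)}\qquad\text{if }q^l>r.
\end{equation}

Let $K_n^\pm=\sum_{j<n}e_jq^j$, where $e_j=\lfloor h^\pm\rfloor$ for even $j$ and $e_j=\lceil h^\pm\rceil$ for odd $j$. Lemma~\ref{lem:rows} gives
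\begin{equation}\label{eq:target}
\lim_{n\to\infty}c_n(K_n^\pm)^{1/n}=\rho(\Pi^\pm)^{1/2}.
\end{equation}
Put $s^\pm=0$ if $h^\pm$ is an integer, and $s^\pm=t_*$ otherwise. Summing a geometric series, we find
\begin{equation}\label{eq:orbit}
\big|\ds{K_n^\pm/q^l-\zeta^\pm}-s^\pm\big|\le q^{-l}\qquad(1\le l\le n).
\end{equation}

\section{A comparison principle}\label{sec:comparison}

We show that $c_n$ is a non-increasing function of the distances $t_1,\ldots,t_n$, and that in certain zones it does not depend on the exact values of these distances.

\subsection{Flat zones}

Fix a finite set $P$ of positive integers. Let $I_l=\{0,\ldots,r_l-1\}$ for $l\notin P$ and $I_l=\{r_l,\ldots,q^l-1\}$ for $l\in P$. Let $E_0=\{0\}$, and let $E_l$ be the smallest real interval containing $qE_{l-1}+I_l$. The \emph{flat zone} of level $l$ is
\[
Z_l=\Z\setminus(E_l+q^l\Z).
\]
It may be empty. With $p_l=\#(P\cap[1,l])$, the interval $E_l$ has midpoint $z_l+p_lq^l/2$ and length $q^l\Lambda_l$, where $\Lambda_l=\sum_{i\le l}(\#I_i-1)/q^i\le\Lambda(P)$. Therefore
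\begin{equation}\label{eq:zones}
Z_l=\begin{cases}\{N:t_l(N)>\Lambda_l/2\}&\text{if $p_l$ is even,}\\
\{N:t_l(N)<(1-\Lambda_l)/2\}&\text{if $p_l$ is odd.}\end{cases}
\end{equation}
Let $\tilde t_l=t_l$ outside $Z_l$. On $Z_l$, let $\tilde t_l=1/2$ if $p_l$ is even and $\tilde t_l=0$ if $p_l$ is odd. Then $\tilde t_l$ is a non-decreasing function of $t_l$. Conversely, $\tilde t_l(N)\le\tilde t_l(N')$ implies that $t_l(N)\le t_l(N')$ or that $N,N'\in Z_l$.

\begin{theorem}\label{thm:comparison}
If $\tilde t_l(N)\le\tilde t_l(N')$ for $1\le l\le n$, then $c_n(N)\ge c_n(N')$. In particular, this conclusion holds if $t_l(N)\le t_l(N')$ for $1\le l\le n$.
\end{theorem}

\subsection{Proof of the comparison principle}

For $0<a<1/2$ and $s,t\in[0,1/2]$, let
\[
n_t(s)=\one[\ds{t-s}<a]+\one[\ds{t+s}<a].
\]

\begin{lemma}[Single crossing]\label{lem:crossing}
Let $0\le t\le t'\le1/2$, and disregard those $s$ for which one of $\ds{t\pm s}$, $\ds{t'\pm s}$ equals $a$. There is $s_*$ such that $n_t(s)\ge n_{t'}(s)$ for $s<s_*$ and $n_t(s)\le n_{t'}(s)$ for $s>s_*$.
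\end{lemma}

\begin{proof}
Passing to complementary arcs replaces $(a,t,t')$ by $(\frac12-a,\frac12-t',\frac12-t)$ and preserves $n_t-n_{t'}$. We may thus assume $a\le1/4$.

For $s<a$, we have $n_t(s)=\one[t<a+s]+\one[t<a-s]$, which is non-increasing in $t$. By symmetry, $n_t(s)$ is non-decreasing in $t$ for $s>\frac12-a$. For the remaining $s$, we have $n_t(s)=\one[|t-s|<a]$. Hence we can take for $s_*$ the point of $[a,\frac12-a]$ closest to $(t+t')/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
We use induction on $n$, the case $n=0$ being trivial. If the statement holds for $n$, then $c_n=\Phi(\tilde t_1,\ldots,\tilde t_n)$, where
\[
\Phi(s_1,\ldots,s_n)=\max\big(\{0\}\cup\{c_n(k):\tilde t_l(k)\ge s_l\text{ for all }l\le n\}\big).
\]
The function $\Phi$ is non-negative and non-increasing in each variable. Let $N,N'$ satisfy the hypothesis for $l\le n+1$, and regard $\omega=\one_{J(N)}-\one_{J(N')}$ as a signed measure on $\Z$.

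For $0\le l\le n$, the number of points of $J(N)$ in the class $k+q^l\Z$ is
\begin{equation}\label{eq:count}
\lfloor r/q^{l+1}\rfloor+\one\big[(N-qk)\bmod q^{l+1}<r_{l+1}\big].
\end{equation}
By \eqref{eq:centres}, the indicator equals $\one[\ds{x-y}<a]$, where
\[
x=\frac{N-z_{l+1}}{q^{l+1}},\qquad y=\frac{k-z_l}{q^l},\qquad a=\frac{r_{l+1}}{2q^{l+1}},
\]
and $\ds{x-y}$ never equals $a$. If $N\in Z_{l+1}$ and $k\notin Z_l$, then $N-qk\notin I_{l+1}+q^{l+1}\Z$, so \eqref{eq:count} has the same value for all such $N$ and $k$. For $l=0$, these observations show that $\#J(N)$ is non-increasing in $t_1(N)$ and constant on $Z_1$. Hence $\omega(\Z)\ge0$.

We claim that for $1\le l\le n$ there is $s_l$ such that every level set $X$ of $t_l$ satisfies
\begin{equation}\label{eq:signs}
\omega(X)\ge0\ \text{ if $\tilde t_l<s_l$ on $X$},\qquad\omega(X)\le0\ \text{ if $\tilde t_l>s_l$ on $X$}.
\end{equation}
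There are two cases.
\begin{enumerate}[label=(\arabic*)]
\item Suppose $t=t_{l+1}(N)\le t'=t_{l+1}(N')$. Since $2z_l\in\Z$, a non-empty set $X=\{t_l=s\}$ is the union of the classes with $y\equiv s$ and $y\equiv-s$, which may coincide. Thus $\omega(X)$ is $n_t(s)-n_{t'}(s)$ or half of it, and Lemma~\ref{lem:crossing} gives the claim.
\item Suppose $N,N'\in Z_{l+1}$. Then $\omega(X)=0$ unless $X\subset Z_l$, and we let $s_l$ be the value of $\tilde t_l$ on $Z_l$.
\end{enumerate}

We now freeze the variables one at a time. For $0\le l\le n$, put
\[
\Phi_l(k)=\Phi\big(\tilde t_1(k),\ldots,\tilde t_l(k),s_{l+1},\ldots,s_n\big).
\]
By \eqref{eq:nested}, the difference $\Phi_l-\Phi_{l-1}$ is constant on each level set of $t_l$. It is non-negative where $\tilde t_l\le s_l$ and non-positive where $\tilde t_l\ge s_l$. By \eqref{eq:signs}, its integral against $\omega$ is non-negative. Summing over $l$ gives
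\[
c_{n+1}(N)-c_{n+1}(N')=\int\Phi_n\,d\omega\ge\int\Phi_0\,d\omega=\Phi(s_1,\ldots,s_n)\,\omega(\Z)\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of cases (a) and (b)}

Fix $l_0$ with $q^{l_0}>r$. Put $z_l^+=z_l$, $z_l^-=z_l+q^l/2$ and $t_l^\pm(N)=\ds{(N-z_l^\pm)/q^l}$, so that $t_l^+=t_l$ and $t_l^-=\frac12-t_l$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $(q-1)\zeta^\pm$ is an integer, so \eqref{eq:zl} gives $z_n^\pm\equiv z_l^\pm\pmod{q^l}$ for $l_0\le l\le n$. Given $N'$, choose $N\equiv N'\pmod{q^{l_0}}$ with $|N-z_n^\pm|\le q^{l_0}/2$. Then $t_l(N)=t_l(N')$ for $l\le l_0$, while for $l_0<l\le n$
\[
q^lt_l^\pm(N)=\operatorname{dist}(N'-z_n^\pm,q^{l_0}\Z)\le\operatorname{dist}(N'-z_n^\pm,q^l\Z)=q^lt_l^\pm(N').
\]
By Theorem~\ref{thm:comparison}, the maximum (for $+$) or minimum (for $-$) of $c_n$ is attained within $q^{l_0}/2$ of $z_n^\pm$. By \eqref{eq:zl} and \eqref{eq:orbit}, such a point lies at bounded distance from $K_n^\pm$ modulo $q^n$. Lemma~\ref{lem:rows} and \eqref{eq:target} now give \eqref{eq:rule}.
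\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:zones}, the zone $Z_l$ contains $\{t_l^\pm<(1-\Lambda(P))/2\}$ for all large $l$. We have $(1-\Lambda(P))/2>t_*$, and $t_l^\pm(K_l^\pm)\to s^\pm\le t_*$. Thus there is $l_1$ such that $K_l^\pm\in Z_l$ and $p_l=\#P$ for $l>l_1$.

For $l_1<l\le n$, the value $\tilde t_l(K_n^\pm)$ is therefore $0$ for the sign $+$ and $1/2$ for the sign $-$. By Theorem~\ref{thm:comparison}, $K_n^\pm$ maximizes, respectively minimizes, $c_n$ on its residue class modulo $q^{l_1}$. Every integer lies within $q^{l_1}$ of this class, so Lemma~\ref{lem:rows} and \eqref{eq:target} give \eqref{eq:rule}.
\end{proof}

\section{The potential of a large family}\label{sec:potential}

In Sections~\ref{sec:potential}--\ref{sec:proof}, $q$ is fixed and $r$ is large. The letter $C$ denotes constants depending only on $q$. We set $\theta=2/3$ and $\alpha=\log_q(3/2)$, and define $L$ by $q^L\le2r<q^{L+1}$.

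\begin{proposition}\label{prop:potential}
For all large $r$ there is an even function $f_r:\T\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $n$ and $N$,
\[
\log c_n(N)=n\log\frac rq+\kappa\sum_{l=1}^nf_r\Big(\frac N{q^l}-\zeta^+\Big)+O(1).
\]
\item $|f_r(x)|\le C$ and $|f_r(x)-f_r(x')|\le C\ds{x-x'}^\alpha$.
\item Fix $a\in\Z$ and let $r\to\infty$. The Fourier coefficient $\hat f_r(a)$ tends to $0$ if $q\mid a$. If $q\nmid a$, then
\begin{equation}\label{eq:fourier}
\hat f_r(a)=\prod_{l\ge1}\frac{\sin(\pi ar_l/q^l)\,\sin(\pi/q^l)}{\sin(\pi r_l/q^l)\,\sin(\pi a/q^l)}+o(1).
\end{equation}
\end{enumerate}
\end{proposition}

The function $f_r$ is built from the ratios
\[
\gamma_n=\frac{q\,c_n}{r\,c_{n-1}}-1\qquad(n\ge1).
\]
By \eqref{eq:recursion}, $\gamma_{n+1}(N)$ is the average of $\gamma_n$ over $J(N)$ with weights $c_{n-1}$. Hence $\|\gamma_n\|_\infty$ is non-increasing and at most $q/r$. In particular,
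\begin{equation}\label{eq:nearone}
(q/r)^nc_n=\prod_{l\le n}(1+\gamma_l)=1+o(1)\qquad\text{if }n=O(\log r).
\end{equation}

\subsection{Size of the ratios}

Let $\phi(\xi)=r^{-1}\sum_{d=0}^{r-1}\e(-d\xi)$ and $M_n(a)=\prod_{l=1}^n\phi(a/q^l)$, so that $\kappa=|M_\infty(1)|$. Fourier inversion modulo $q^n$ and the identity $M_n(qa)=M_{n-1}(a)$ give
\begin{equation}\label{eq:inversion}
(q/r)^{n-1}c_{n-1}(N)\,\gamma_n(N)=\sum_{a\bmod q^n,\ q\nmid a}M_n(a)\,\e(aN/q^n).
\end{equation}

\begin{lemma}[Amplitude]\label{lem:amplitude}
If $q\nmid a$, then $|\phi(a/q^l)|\le|\phi(1/q^l)|$ for every $l\ge1$. Moreover, $|M_L(1)|\le C\kappa$, and $\|\gamma_n\|_\infty\le C\kappa$ for $n\ge L+2$.
\end{lemma}

\begin{proof}
The function $\psi(u)=\log\sin\min(\exp u,\pi/2)$ is concave, because $y\cot y$ decreases to $0$ on $(0,\pi/2]$. Put $y=\pi/q^l$, $R=q^l\ds{r/q^l}$ and $A=q^l\ds{a/q^l}$. Both $R$ and $A$ lie in $[1,q^l/2]$, so concavity gives
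\[
\psi(\log RAy)+\psi(\log y)\le\psi(\log Ry)+\psi(\log Ay).
\]
Hence $|\sin RAy|\sin y\le\sin Ry\,\sin Ay$, which is the first claim.

For $l>L$ we have $r/q^l<2^{L-l}$ and $|\phi(q^{-l})|\ge\sin(\pi r/q^l)/(\pi r/q^l)$. This gives the second claim. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_{a\bmod q^{L+2}}|\phi(a/q^{L+1})\,\phi(a/q^{L+2})|\le q^{L+2}/r\le2q^2 .
\]
For $n=L+2$, the right side of \eqref{eq:inversion} is thus at most $2q^2|M_L(1)|$ in modulus. The last claim follows from \eqref{eq:nearone}.
\end{proof}

\subsection{Regularity of the ratios}

Let $\Delta_n=\max_N|\gamma_n(N+1)-\gamma_n(N)|$.

\begin{lemma}[Contraction]\label{lem:contraction}
For large $r$ and all $j\ge0$, we have $\Delta_{L+3+j}\le C\kappa\,\theta^j/r$.
\end{lemma}

\begin{proof}
Let $H_n=\max\{c_n(k)/c_n(k'):|k-k'|\le m\}$. Two distinct adjacent windows have the form $J$ and $J\cup\{k_0\}$, with $\#J=m$. The corresponding values of $\gamma_{n+1}$ differ by
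\[
\frac{c_{n-1}(k_0)}{\sum_{J\cup\{k_0\}}c_{n-1}}\ \sum_{k\in J}\frac{c_{n-1}(k)}{\sum_Jc_{n-1}}\big(\gamma_n(k_0)-\gamma_n(k)\big).
\]
Since $\sum_{k\in J}|k-k_0|=m(m+1)/2$, we obtain
\begin{equation}\label{eq:twobounds}
\Delta_{n+1}\le\frac{2H_{n-1}}{m+1}\|\gamma_n\|_\infty,\qquad\Delta_{n+1}\le\frac{H_{n-1}^2}2\Delta_n .
\end{equation}

We show by induction that $H_n\le1.1$ when $m\ge200$. We have $H_0=1$, so $\Delta_2\le2/m^2$. If $H_j\le1.1$ for all $j<n$, then $\Delta_l\le2\theta^{l-2}/m^2$ for $2\le l\le n$. The product formula in \eqref{eq:nearone}, which holds for every $n$, then gives
\[
\log H_n\le2\Big(2\|\gamma_1\|_\infty+m\sum_{l=2}^n\Delta_l\Big)\le\frac{16}m<\log1.1 .
\]
To conclude, apply the first bound in \eqref{eq:twobounds} and Lemma~\ref{lem:amplitude} for $n=L+2$, and the second bound for larger $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
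For $n\ge l$, the number $\gamma_n(N)$ is a convex combination of values $\gamma_l(k)$ with $|k-q^{l-n}N|\le r$. Take $l=L+3+j$. Since $\gamma_l$ has period $q^l$, Lemma~\ref{lem:contraction} gives
\[
|\gamma_n(N)-\gamma_{n'}(N')|\le(q^{L+3}+2r)\Delta_l\le C\kappa\theta^j
\]
whenever $n,n'\ge l$ and $\ds{N/q^n-N'/q^{n'}}\le q^{-j}$. By the Cauchy criterion, there is $\gamma:\T\to\R$ such that, for $n\ge L+3$,
\[
|\gamma_n(N)-\gamma(N/q^n)|\le C\kappa\theta^{n-L},\qquad|\gamma(x)-\gamma(x')|\le C\kappa\ds{x-x'}^\alpha .
\]
Moreover, $|\gamma|\le\min(C\kappa,q/r)$. Put $f_r(x)=\kappa^{-1}\log(1+\gamma(x+\zeta^+))$. Then (i) and (ii) hold. By Theorem~\ref{thm:comparison} and \eqref{eq:nested}, $\gamma_n$ is a function of $t_n$. Since $z_n/q^n\to\zeta^+$, the function $f_r$ is even.

For (iii), fix $j\ge3$ and take $n=L+j$. Approximating $\hat\gamma(a)$ by a Riemann sum and using \eqref{eq:nearone} and \eqref{eq:inversion}, we get
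\[
\hat\gamma(a)=\one[q\nmid a]\,M_n(a)+O(\kappa\theta^j)+o(\kappa).
\]
If $q\nmid a$, Lemma~\ref{lem:amplitude} gives $|M_n(a)-M_\infty(a)|\le C\kappa|a|q^{-j}$. As $j$ is arbitrary,
\[
\hat f_r(a)=\one[q\nmid a]\,\kappa^{-1}\e(a\zeta^+)M_\infty(a)+o(1).
\]
Finally, for $q\nmid a$ the complete periods in the sum defining $\phi(a/q^l)$ cancel, so
\[
\phi(a/q^l)=\e\Big(-a\,\frac{r_l-1}{2q^l}\Big)\frac{\sin(\pi ar_l/q^l)}{r\sin(\pi a/q^l)}.
\]
The phases multiply to $\e(-a\zeta^+)$, which proves \eqref{eq:fourier}.
\end{proof}

\section{Limit potentials}\label{sec:limits}

The limits of $f_r$ depend on the digits of $r$, but they all have the following shape. We write $|\cdot|$ for the length of an interval.

\begin{definition}
A continuous, even, non-constant function $f$ on $\T$ is \textbf{admissible} if
\[
f(0)-f(t)=\int\big|[0,t]\cap I\big|\,d\lambda(I)\qquad(0\le t\le1/2),
\]
where $\lambda$ is a positive measure on the non-degenerate intervals $I\subset[0,\frac12]$ with midpoint in $[\frac1{2q},\frac12-\frac1{2q}]$.
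\end{definition}

If $f$ is admissible, then so is $-f(\cdot+\frac12)$.

\begin{proposition}\label{prop:limits}
Every sequence $r\to\infty$ has a subsequence along which $f_r$ converges uniformly to an admissible function $f$ with the following property. If $f$ is constant on $[0,\frac1{2q}]$, then condition (b) of Theorem~\ref{thm:main} holds for the sign $+$ and all large $r$ in the subsequence. If $f$ is constant on $[\frac12-\frac1{2q},\frac12]$, the same is true for the sign $-$.
\end{proposition}

\subsection{Convolutions of arcs}

For $w\in(0,1]$, let $\chi_w$ be the uniform probability measure on the arc $[-w/2,w/2]\subset\T$, and let $\chi_0=\delta_0$. We call $\mu$ \emph{unimodal} if $\mu=\int\chi_w\,d\sigma(w)$ for a probability measure $\sigma$ on $[0,1]$. This $\sigma$ is unique. Let $\cW(\mu)\subset[0,1]$ be the closed support of its restriction to $(0,1)$.

For $w,w'\in(0,1)$, the density of $\chi_w*\chi_{w'}$ at $t\in[0,\frac12]$ is the length of the overlap of two arcs, divided by $ww'$. Its slope is $-1/(ww')$ when $2t$ is interior to
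\[
T(w,w')=\big[\,|w-w'|,\ \min(w+w',\,2-w-w')\,\big],
\]
and is zero when $2t\notin T(w,w')$. This has two consequences.

First, the unimodal measures, which form a weakly closed set, are closed under convolution. Since no cancellation occurs in a mixture and $T$ is continuous,
\begin{equation}\label{eq:triangle}
T(w,w')\subset\cW(\mu*\mu')\qquad\text{for }w\in\cW(\mu),\ w'\in\cW(\mu').
\end{equation}
Second, the midpoint of $T(w,w')$ is $\max(w,w')$ if $w+w'\le1$, and $1-\min(w,w')$ otherwise. In both cases it lies between $w$ and $1-w$. This proves the next lemma.

\begin{lemma}[Shape]\label{lem:shape}
Let $\mu$ be a mixture of measures $\chi_w$ with $1/q\le w\le1-1/q$, and let $\mu'$ be unimodal and non-atomic. Then the density of $\mu*\mu'$ is admissible or constant.
\end{lemma}

We also need to know when a convolution is constant on an arc. The inequalities below are those satisfied by the sides of a spherical polygon; compare \cite{Bis}.

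\begin{lemma}[Flat arcs]\label{lem:flat}
For $i\ge1$, let $W_i\subset(0,1)$ be a finite set whose consecutive elements differ by at most $2/q$, and assume $\sum_i\max W_i<\infty$. Let $\mu_i$ be a convex combination, with positive coefficients, of the $\chi_w$ with $w\in W_i$. Let $\eps\in\{0,1\}$, and suppose that the density of $\nu=\mu_1*\mu_2*\cdots$ is constant on the arc of length $1/q$ centred at $(1-\eps)/2$. Then there is a finite set $Q$ with $\#Q\equiv\eps\pmod2$ and
\begin{equation}\label{eq:flat}
\sum_{i\notin Q}\max W_i+\sum_{i\in Q}(1-\min W_i)\le1-\frac1q .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\mathbf w\in\prod_iW_i$ and put $\ell_Q(\mathbf w)=\sum_{i\notin Q}w_i+\sum_{i\in Q}(1-w_i)$. For $j\in\{0,1\}$, let $\lambda_n^j$ be the minimum of $1$ and of the sums $\ell_Q(\mathbf w)$ truncated to $i\le n$, where $Q\subset\{1,\ldots,n\}$ has parity $j$. Then
\[
\lambda_{n+1}^j=\min\big(1,\ \lambda_n^j+w_{n+1},\ \lambda_n^{1-j}+1-w_{n+1}\big).
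\]
The union of the intervals $T(s,w)$ over $s\in[A,B]$ is
\[
\big[\max(0,A-w,w-B),\ \min(1,B+w,2-A-w)\big].
\]
By \eqref{eq:triangle} and induction, $\cW(\mu_1*\cdots*\mu_n)$ therefore contains $[1-\lambda_n^1,\lambda_n^0]$.

Let $\eta_n=\sum_{i>n}\max W_i$. For large $n$, the set $\cW(\mu_{n+1}*\mu_{n+2}*\cdots)$ is non-empty and lies in $[0,\eta_n]$. Thus $\cW(\nu)$ has points within $\eta_n$ of $\lambda_n^0$ and of $1-\lambda_n^1$. By hypothesis, $\cW(\nu)\subset[0,1-1/q]$ if $\eps=0$, and $\cW(\nu)\subset[1/q,1]$ if $\eps=1$. In either case $\lambda_n^\eps\le1-1/q+\eta_n$.

For large $n$, some $Q_n$ of parity $\eps$ thus satisfies $\ell_{Q_n}(\mathbf w)\le1-1/q+2\eta_n$. Its elements have $w_i\ge1/(2q)$, which leaves finitely many possibilities for $Q_n$. Hence some $Q=Q(\mathbf w)$ of parity $\eps$ satisfies $\ell_Q(\mathbf w)\le1-1/q$.

Now obtain $\mathbf w'$ from $\mathbf w$ by moving one $w_i$ to a neighbouring element of $W_i$, and let $Q'=Q(\mathbf w')$. Then $\ell_Q(\mathbf w)+\ell_{Q'}(\mathbf w)\le2$. Each index in $Q\triangle Q'$ contributes $1$ to this sum, and every other index contributes a positive amount. Since $\#(Q\triangle Q')$ is even, $Q=Q'$. Start from $w_i=\max W_i$ for all $i$, and lower the $w_i$ with $i\in Q$ one step at a time. The set $Q$ never changes, and we arrive at \eqref{eq:flat}.
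\end{proof}

\subsection{Identification of the limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Put $w_l=\ds{r/q^l}$ and $P_r=\{l:r_l>q^l/2\}$. Let $\beta_l$ be the uniform measure on $q^lw_l$ points with spacing $q^{-l}$, placed symmetrically about $0$, and let $\nu_r=\beta_1*\beta_2*\cdots$. By the Arzel\`a--Ascoli theorem, we may assume that $f_r\to f$ uniformly. We may also assume that $\#P_r$ has constant parity. Put $F=f$ if it is even and $F=-f(\cdot+\frac12)$ if it is odd. Since $\sin\pi a(1-w)=(-1)^{a+1}\sin\pi aw$, Proposition~\ref{prop:potential}(iii) gives
\begin{equation}\label{eq:Fhat}
\hat F(a)=\lim_r\frac{\hat\nu_r(a)}{\hat\nu_r(1)}\quad(q\nmid a),\qquad\hat F(a)=0\quad(q\mid a).
\end{equation}
The finite set $B_r=\{l:w_l\ge\frac1{2q}\}$ contains $1$ and $L+1$, and $w_l=w_{l-1}/q$ for $l\notin B_r$. After passing to a subsequence, one of two cases occurs.

\smallskip
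\emph{Case 1: $\#B_r\to\infty$.} Fix $a$ with $|a|\ge2$ and $q\nmid a$. By Lemma~\ref{lem:amplitude}, each factor
\[
\frac{|\hat\beta_l(a)|}{\hat\beta_l(1)}=\frac{|\sin\pi aw_l|}{|a|\sin\pi w_l}\cdot\frac{|a|\sin(\pi/q^l)}{|\sin(\pi a/q^l)|}
\]
is at most $1$. For large $l\in B_r$, it is bounded away from $1$ uniformly in $r$. Thus $\hat F(a)=0$, and $f=F=2\cos2\pi x$. This function is constant on no interval. It is admissible by Lemma~\ref{lem:shape}, applied to $\chi_{1/q}$ and $(1+\cos2\pi x)\,dx$.

\smallskip
\emph{Case 2: $B_r=\{l_1<\cdots<l_s\}$ with $s$ fixed.} Put $l_{s+1}=\infty$. We may assume that each $w_{l_i}$ converges and that each gap $l_{i+1}-l_i$ is constant or tends to infinity. Label the level $l=l_i+j$, where $0\le j<l_{i+1}-l_i$, by the pair $(i,j)$. Then $w_l=q^{-j}w_{l_i}$. For a fixed label, $w_l$ has a positive limit $w$, and either $l$ is constant or $l\to\infty$. In the latter case $\beta_l\to\chi_w$. The geometric decay in $j$ allows us to pass to the limit in $\sum_lw_l$ and in the convolution $\nu_r$. We denote the limit of $\nu_r$ by $\nu$.

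Since $l_s\to\infty$, some gap $l_{i+1}-l_i$ with $i<s$ tends to infinity. For $k=l_{i+1}-1$ we have $k\to\infty$ and $w_k\to0$. For fixed $l\ge1$, put
\[
u_l=\lim_rw_l,\qquad v_l=\lim_rw_{k+l}.
\]
Both numbers lie in $(0,\frac12]\cap q^{-l}\Z$. For $v_l$, this follows from $\ds{q^lw_{k+l}}=w_k\to0$.

We pair level $l$ with level $k+l$. The limit of $\beta_l*\beta_{k+l}$ is the convolution of $\chi_{v_l}$ with $q^lu_l$ equal atoms at spacing $q^{-l}$. Its density is a symmetric staircase. It is therefore a convex combination, with positive coefficients, of the $\chi_w$ with $w$ in
\[
W_l=\big\{|u_l-v_l|+q^{-l},\ |u_l-v_l|+3q^{-l},\ \ldots,\ u_l+v_l-q^{-l}\big\}\subset(0,1).
\]
Each unpaired label contributes a single factor $\chi_w$. Thus $\nu$ is a convolution of the kind considered in Lemma~\ref{lem:flat}, and $\hat\nu(1)>0$. Since $W_1\subset\{1/q,\ldots,(q-1)/q\}$, we have $\hat\nu(a)=0$ for all non-zero multiples $a$ of $q$. By \eqref{eq:Fhat}, the density of $\nu$ is $1+\hat\nu(1)F$. Lemma~\ref{lem:shape} shows that $F$, and hence $f$, is admissible.

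Suppose finally that $f$ is constant on one of the two intervals in the statement. Then Lemma~\ref{lem:flat} applies to $\nu$, where $\eps+\#P_r$ is odd for the first interval and even for the second. It provides a set $Q$ of factors. Let $Q_r$ consist of one level from each factor in $Q$, where in a pair we choose a level with the larger of $u_l$ and $v_l$. Then $\#Q_r=\#Q$ for large $r$, and
\[
\Lambda(P_r\triangle Q_r)=\sum_{l\notin Q_r}w_l+\sum_{l\in Q_r}(1-w_l)-\sum_{l\ge1}q^{-l}.
\]
Assign the term $-q^{-l}$ to the $l$-th pair. In the limit, this pair contributes $\max W_l$ if it is not in $Q$, and $1-\min W_l$ if it is. Hence $\Lambda(P_r\triangle Q_r)$ converges to the left side of \eqref{eq:flat}. Since $1-1/q<q/(q+1)$, condition (b) holds for large $r$ with $P=P_r\triangle Q_r$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

Let $\tau(t)=(\frac12-t)/q$. This is a decreasing contraction of $[0,\frac12]$ with fixed point $t_*$.

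\begin{lemma}[Two-step inequality]\label{lem:twostep}
Let $g$ be admissible and not constant on $[0,\frac1{2q}]$. There is $\delta>0$ such that, for all $t\in[\frac1{2q},\frac12]$ and $k\ge0$,
\[
\sum_{i=0}^k\big(g(\tau^it)-g(t_*)\big)\le-\delta .
\]
\end{lemma}

\begin{proof}
For $t>t_*$,
\[
2g(t_*)-g(t)-g(\tau t)=\int\Big(\big|[t_*,t]\cap I\big|-\big|[\tau t,t_*]\cap I\big|\Big)d\lambda(I).
\]
Let $I=[x_1,x_2]$. If $x_1\ge t_*$, the integrand is non-negative, and it is positive when $t>x_1$. If $x_1<t_*$, the integrand equals
\[
\min(t-t_*,\,x_2-t_*)-\min\big((t-t_*)/q,\,t_*-x_1\big).
\]
This is positive, because the midpoint of $I$ exceeds $t_*$. So the integral is non-negative. By hypothesis, the intervals with $x_1<\frac1{2q}$ have positive measure. Hence the integral is positive on $[\frac1{2q},\frac12]$, and by continuity it is at least some $\delta>0$ there.

Now group the terms of the sum in pairs $(\tau^{2i}t,\tau^{2i+1}t)$, noting that $\tau^{2i}t>t_*$. If the last pair is incomplete, completing it cannot decrease the sum, since $g$ is non-increasing on $[0,\frac12]$. The first pair contributes at most $-\delta$ and the others at most $0$.
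\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that \eqref{eq:rule} fails, for a fixed sign, along a sequence $r\to\infty$. For these $r$, the number $h^\pm$ is not an integer and condition (b) fails. Pass to the subsequence of Proposition~\ref{prop:limits}. Put $g_r=f_r$ for the sign $+$ and $g_r=-f_r(\cdot+\frac12)$ for the sign $-$. Then $g_r$ converges uniformly to an admissible $g$ which is not constant on $[0,\frac1{2q}]$.

Let $R_r=g_r-g$. By Proposition~\ref{prop:potential}(ii),
\[
\sum_{i\ge0}|R_r(\tau^it)-R_r(t_*)|\le\sum_{i\ge0}\min\big(2\|R_r\|_\infty,\ Cq^{-i\alpha}\big)\longrightarrow0
\]
uniformly in $t$. By Lemma~\ref{lem:twostep}, we can therefore fix $r$ in the subsequence such that
\begin{equation}\label{eq:block}
\sum_{i=0}^k\big(g_r(\tau^it)-g_r(t_*)\big)\le0\qquad\text{for all }t\in[\tfrac1{2q},\tfrac12],\ k\ge0.
\end{equation}

Given $N$, put $s_l=\ds{N/q^l-\zeta^\pm}$. Since $(q-1)\zeta^\pm\equiv\frac12\pmod1$, we have $s_{l-1}=\ds{qs_l+\frac12}$. Thus $s_l=\tau(s_{l-1})$ whenever $s_l\le\frac1{2q}$. Split $1,\ldots,n$ into blocks, starting a new block at each $l$ with $s_l>\frac1{2q}$. Along a block, the $s_l$ form an orbit of $\tau$. By \eqref{eq:block}, every block after the first makes a non-positive contribution to $\sum_l(g_r(s_l)-g_r(t_*))$. The first contributes at most $C$, by H\"older continuity. Proposition~\ref{prop:potential}(i) now gives
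\[
\pm\Big(\log c_n(N)-n\log\frac rq\Big)\le n\kappa\,g_r(t_*)+O(1).
\]
By \eqref{eq:orbit}, equality holds up to $O(1)$ for $N=K_n^\pm$. Lemma~\ref{lem:rows} and \eqref{eq:target} then give \eqref{eq:rule}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By Theorem~\ref{thm:main}, Proposition~\ref{prop:potential} and \eqref{eq:orbit}, for large $r$ we have
\[
\kappa^{-1}\log(\rho^+/\rho^-)=f_r(s^+)-f_r(\tfrac12-s^-)\le C.
\]
If $f$ is admissible, then $f(s^+)-f(\frac12-s^-)\ge f(t_*)-f(\frac12-t_*)>0$, because every $I$ has its midpoint in $(t_*,\frac12-t_*)$. By Proposition~\ref{prop:limits}, the displayed quantity cannot tend to $0$ along any sequence $r\to\infty$. This proves the first pair of inequalities.

For $l\le L$, the $l$-th factor of \eqref{eq:kappa} lies between $1/r$ and $q^l/(2r)\le q^{l-L}$. With Lemma~\ref{lem:amplitude}, this gives $C^{-1}r^{-L}\le\kappa\le q^{-L(L-1)/2}$, and the second pair follows.
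\end{proof}

\section{Illustrative examples}\label{sec:examples}

\subsection{A decimal family}

Let $q=10$ and $r=2026$, so that $\cF$ consists of ten matrices of order $225$. Here $S=10$, $h^-=0$ and $h^+=9/2$. Case (a) gives $\check\rho(\cF)=\rho(A_0)$. Since $\Lambda(\{1\})=4/5<10/11$, case (b) gives $\hat\rho(\cF)=\rho(A_4A_5)^{1/2}$.

\subsection{Families with many lowest products}

If $S\le q$, then \emph{every} product of $A_{S-1},\ldots,A_{q-1}$ is an s.l.p. To see this, take $P=\emptyset$, so that $E_l=[0,2z_l]$. Let $K_l$ be formed from the first $l$ terms of a periodic sequence of digits in $\{S-1,\ldots,q-1\}$. For $q^l>r$, formula \eqref{eq:zl} and the inequality $r>S$ give
\[
q^l>K_l\ge(S-1)\frac{q^l-1}{q-1}>2z_l .
\]
Thus $K_l\in Z_l$, which is all that the proof of case (b) requires. For $S<q$, the number of lowest products therefore grows exponentially with the degree.

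\subsection{Large binary families}

For $q=2$, our $A_0,A_1$ are the matrices $A_1,A_2$ of \cite[Section~6.2]{GM}. By case (a), $A_0$ is an s.m.p.\ when $r$ has an odd number of binary ones, and an s.l.p.\ when this number is even. The role of $A_0$ is thus decided by the Thue--Morse sequence.

The table for large $r$ in \cite{GM} lists our $A_0$ as an s.l.p.\ for $r=501$ and $r=1001$. Both numbers have seven binary ones, so $A_0$ is an s.m.p. It cannot also be an s.l.p., since the two radii differ for every odd $r$ (see \cite[Section~9.5]{PV}). Such distinctions are hard to make numerically: for $r=501$, the number $\kappa$ is below $10^{-18}$.

\section{Conclusive remarks}

In each base, Theorem~\ref{thm:main} reduces both growth exponents of the Euler partition function to Perron eigenvalues of explicit matrices, with at most finitely many exceptions. We expect \eqref{eq:rule} to hold for every $r$, but we have not proved this. What remains are the values $r<r_0(q)$ for which $h^\pm$ is a half-integer and condition (b) fails.

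The comparison principle treats each digit position separately. For an alternating product, one must also show that a gain at one position is outweighed by the loss at the adjacent one. Lemma~\ref{lem:twostep} does this for the limit potentials, and a version for the functions $c_n$ themselves would remove the restriction on $r$.

\begin{thebibliography}{99}

\bibitem{Bis} I.~Biswas, \emph{A criterion for the existence of a parabolic stable bundle of rank two over the projective line}, Internat. J. Math. 9 (1998), 523--533.

\bibitem{Bou} T.~Bousch, \emph{Le poisson n'a pas d'ar\^etes}, Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 489--508.

\bibitem{Coo} M.~Coons, \emph{The Calkin--Wilf problems on $\ell$-ary partition functions}, arXiv:2611.08109 (2026).

\bibitem{CS} M.~Coons and L.~Spiegelhofer, \emph{The maximal order of hyper-($b$-ary)-expansions}, Electron. J. Combin. 24 (2017).

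\bibitem{FLT} D.-J.~Feng, P.~Liardet and A.~Thomas, \emph{Partition functions in numeration systems with bounded multiplicity}, Unif. Distrib. Theory 9 (2014), 43--77.

\bibitem{Gel} A.~O.~Gelfond, \emph{Sur les nombres qui ont des propri\'et\'es additives et multiplicatives donn\'ees}, Acta Arith. 13 (1968), 259--265.

\bibitem{GM} N.~Guglielmi and F.~P.~Maiale, \emph{Gripenberg-like algorithm for the lower spectral radius}, arXiv:2409.16822 (2024).

\bibitem{GP} N.~Guglielmi and V.~Yu.~Protasov, \emph{Exact computation of joint spectral characteristics of linear operators}, Found. Comput. Math. 13 (2013), 37--97.

\bibitem{Kar} S.~Karlin, \emph{Total Positivity}, Vol.~I, Stanford University Press, 1968.

\bibitem{P00} V.~Yu.~Protasov, \emph{Asymptotic behaviour of the partition function}, Sb. Math. 191 (2000), 381--414.

\bibitem{P17} V.~Yu.~Protasov, \emph{The Euler binary partition function and subdivision schemes}, Math. Comp. 86 (2017), 1499--1524.

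\bibitem{PJB} V.~Yu.~Protasov, R.~M.~Jungers and V.~D.~Blondel, \emph{Joint spectral characteristics of matrices: a conic programming approach}, SIAM J. Matrix Anal. Appl. 31 (2010), 2146--2162.

\bibitem{PV} V.~Yu.~Protasov and A.~S.~Voynov, \emph{Matrix semigroups with constant spectral radius}, Linear Algebra Appl. 513 (2017), 376--408; arXiv:1407.6568.

\bibitem{Rez} B.~Reznick, \emph{Some binary partition functions}, in Analytic Number Theory, Progr. Math. 85, Birkh\"auser, 1990, 451--477.

\bibitem{YH} G.~Yuan and B.~R.~Hunt, \emph{Optimal orbits of hyperbolic systems}, Nonlinearity 12 (1999), 1207--1224.

\end{thebibliography}

\end{document}
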